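\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Sharp Angle Condition for a Second-Order Dynamical System Solving Generalized Inverse Mixed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when a second-order projection system for generalized inverse mixed variational inequality problems (GIMVIPs) converges on a class of problems with given monotonicity and Lipschitz constants. These constants define three angles. If their sum is less than $\pi$, then for every projection parameter the trajectories converge exponentially under an explicit damping condition, although the operator driving the system need not be monotone. If the sum is at least $\pi$, there is a linear problem in $\R^4$ on which no choice of time-varying coefficients gives convergence. In the limit of strong damping, we identify the worst-case rate exactly on an explicit range of constants. The same threshold governs the associated inertial algorithm. Finally, one additional damping term removes the threshold altogether.
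\end{abstract}

MSC Classification (2020): 47J20, 49J40, 34D23, 37C75.

\section{Introduction}

Let $H\neq\{0\}$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $f:K\to\R\cup\{+\infty\}$ a proper, convex, lower semicontinuous function. For two operators $T,g:H\to H$, the \textbf{generalized inverse mixed variational inequality problem (GIMVIP)} asks for $w^*\in H$ with $T(w^*)\in K$ and
\begin{equation}\label{P}
\ip{g(w^*)}{y-T(w^*)}+f(y)-f(T(w^*))\ge0,\qquad\forall y\in K.
\end{equation}
The choice $T=I$ gives mixed variational inequalities, and $g=I$ gives inverse mixed variational inequalities. For each $\gamma>0$, the solutions are the zeros of the residual
\[
A(w):=T(w)-P_K^{\gamma f}\big(T(w)-\gamma g(w)\big),
\]
where $P_K^{\gamma f}$ is the generalized $f$-projection.

Following the approach of Bo\c{t} and Csetnek \cite{BC}, Tran \cite{Tran} studied the system
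\begin{equation}\label{S}
\ddot w(t)+\kappa(t)\dot w(t)+\rho(t)A(w(t))=0,\qquad w(0)=w_0,\quad\dot w(0)=w_1.
\end{equation}
In that work $T$ is $\lambda$-strongly monotone and $\eta$-Lipschitz, $g$ is $\beta$-Lipschitz, and $(T,g)$ is $\alpha$-strongly coupled monotone. The main result, \cite[Theorem 4.1]{Tran}, gives exponential convergence under several conditions on $\kappa$ and $\rho$, provided that
\begin{equation}\label{old}
a:=\lambda+\gamma\alpha-\frac{\eta^2}{2}-\frac{\gamma^2\beta^2}{2}-\frac12>0
\end{equation}
(see Remark~\ref{compare} about the exponent of $\beta$). This condition confines $\gamma$ to a bounded interval and is not invariant under rescaling of the data.

Related results carry similar restrictions. The third-order system of \cite{Tran3} is analyzed under the same hypothesis. Hai, Trinh and Vuong \cite{HTV} use an analogous one for inverse quasi-variational inequalities, and the first-order analysis of Tangkhawiwetkul \cite{Tang} needs a contraction condition. For $f=0$, Smith and Jalilzadeh \cite{SJ} prove linear convergence of the residual iteration when $A$ is strongly monotone relative to the solutions. They verify this for $g=I$ when $\gamma>\eta^2/(4\lambda)$, and for affine data under a spectral inequality. All of these arguments rest on strong monotonicity of $A$. Anh, Hai and Manh \cite{AHM} avoid it by a change of metric and need no monotonicity of $T$. In exchange, their exponential convergence theorem, which concerns the first-order flow with $f=0$, requires $g$ to be linear, self-adjoint and positive definite, and $\gamma>\eta^2/(2\alpha)$.

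We replace \eqref{old} by a necessary and sufficient condition. Let $\zeta$ be a modulus of strong monotonicity of $g$. The value $\zeta=0$ means that no monotonicity of $g$ is assumed, which is the setting of \cite{Tran}. Define three angles in $[0,\pi/2]$ by
\[
\cos\theta_T=\frac\lambda\eta,\qquad\cos\theta_g=\frac\zeta\beta,\qquad\cos\theta_c=\frac{\alpha}{\eta\beta}.
\]
The condition is
\begin{equation}\label{angle}
\theta_T+\theta_g+\theta_c<\pi,\qquad\text{equivalently}\qquad
\alpha+\lambda\zeta>\sqrt{(\eta^2-\lambda^2)(\beta^2-\zeta^2)}.
\end{equation}
It does not involve $\gamma$. Our contributions are the following.
\begin{itemize}
\item Under \eqref{angle} and an explicit damping condition, system \eqref{S} converges \textbf{exponentially for every $\gamma>0$}, even if $A$ is not monotone. In particular, strongly monotone Lipschitz inverse mixed variational inequalities need no restriction on $\gamma$ or on $\eta/\lambda$.
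\item Condition \eqref{angle} is \textbf{necessary}, again for every $\gamma>0$. When it fails, the class contains a problem on which no coefficients $\kappa(t),\rho(t)$ give convergence.
\item We find the \textbf{worst-case rate} in the limit of strong damping, within a factor of two for angles that form a triangle, and exactly on an explicit subrange.
\item With an extra damping term, exponential convergence holds \textbf{without any angle condition}.
\item Condition \eqref{angle} is also the exact threshold for \textbf{linear convergence} of the inertial algorithm of \cite{Tran}.
\end{itemize}

Our Lyapunov function is built on the D-gap function of Peng \cite{Peng} and of Yamashita, Taji and Fukushima \cite{YTF}, which Solodov \cite{Sol} studied for problems of the form \eqref{P}. The idea that a gap function can decrease along the projection direction, whatever the projection parameter, goes back to Fukushima \cite{Fuk} for $T=I$ and $f=0$. Angle conditions for positivity of operator products go back to Gustafson \cite{Gus}. The new ingredients here are a velocity-dependent extension of the D-gap function and a family of extremal problems that matches it.

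Section~\ref{prelim} contains the basic estimates, and Section~\ref{exist} treats well-posedness. The main theorem is proved in Section~\ref{main}. Section~\ref{extra} studies the additional damping and Section~\ref{disc} the discrete system. Examples and conclusions follow in Sections~\ref{ex} and~\ref{concl}.

\section{Definitions and Preliminaries}\label{prelim}

Let $F$ be $f$ extended by $+\infty$ outside $K$. For $s>0$ write
\[
P_s(z):=P_K^{sf}(z)=\arg\min_{y}\Big\{sF(y)+\tfrac12\|y-z\|^2\Big\}=(I+s\partial F)^{-1}(z).
\]
Problem \eqref{P} says that $-g(w^*)\in\partial F(T(w^*))$, which is equivalent to $A(w^*)=0$. We need the following standard facts.

\begin{lem}[{\cite[Chapters 12, 14 and 18]{BaCo}}]\label{prox}
The maps $P_s$ and $I-P_s$ are firmly nonexpansive. The convex function $\phi_s=(sF+\frac12\|\cdot\|^2)^*$ is Fr\'echet differentiable with $\nabla\phi_s=P_s$. Its Bregman distance $D(z,z')=\phi_s(z)-\phi_s(z')-\ip{P_sz'}{z-z'}$ satisfies
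\[
\tfrac12\|P_sz-P_sz'\|^2\le D(z,z')\le\ip{P_sz-P_sz'}{z-z'}-\tfrac12\|P_sz-P_sz'\|^2 .
\]
\end{lem}

The upper bound follows from the lower one, since $D(z,z')+D(z',z)=\ip{P_sz-P_sz'}{z-z'}$.

Throughout, we fix constants $0<\lambda\le\eta$, $0\le\zeta\le\beta$, $0<\alpha\le\eta\beta$ and $\gamma>0$.

\begin{dfn}
A triple $(x,u,v)\in H^3$ is \emph{admissible} if
\[
\|u\|\le\eta\|x\|,\qquad\|v\|\le\beta\|x\|,\qquad\ip ux\ge\lambda\|x\|^2,\qquad\ip uv\ge\alpha\|x\|^2,
\]
and, when $\zeta>0$, also $\ip vx\ge\zeta\|x\|^2$. A problem \eqref{P} belongs to the class $\mathcal C$ if $(w-w',\,T(w)-T(w'),\,g(w)-g(w'))$ is admissible for all $w,w'\in H$.
\end{dfn}

The set of admissible triples is closed and stable under multiplication by real numbers. Hence, for a problem in $\mathcal C$ and a locally absolutely continuous curve $w$, the triple $(\dot w,\frac{d}{dt}T(w),\frac{d}{dt}g(w))$ exists and is admissible almost everywhere.

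\medskip
\noindent\textbf{Notation.} Set
\[
L=\eta+\gamma\beta,\qquad R=\sqrt{(\eta^2-\lambda^2)(\beta^2-\zeta^2)},\qquad\Delta=\alpha+\lambda\zeta-R .
\]
Since $\Delta=\eta\beta\,(\cos\theta_c+\cos(\theta_T+\theta_g))$, both forms of \eqref{angle} say that $\Delta>0$. The map $(y,\chi)\mapsto y-P_\gamma(y-\gamma\chi)$ is $1$-Lipschitz in $y$ and $\gamma$-Lipschitz in $\chi$, so $A$ is $L$-Lipschitz.

The analysis uses a second parameter $\tau>0$, which does not appear in the system. Put
\[
\delta_\tau=\sqrt{\eta^2-2\tau\alpha+\tau^2\beta^2},\qquad m_\tau=\tfrac12(\lambda+\tau\zeta-\delta_\tau),
\]
\[
\Delta_\tau=\frac{(\lambda+\tau\zeta)^2-\delta_\tau^2}{2\tau}
=\alpha+\lambda\zeta-\frac{\eta^2-\lambda^2}{2\tau}-\frac{\tau(\beta^2-\zeta^2)}{2},
\]
\[
k=\tau/\gamma,\quad c=k-1,\quad k_-=\min\{1,k\},\quad k_+=\max\{1,k\},\quad C=\eta^2+\gamma\tau\beta^2 .
\]
Every admissible triple satisfies $\|u-\tau v\|\le\delta_\tau\|x\|$.

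\begin{lem}\label{choice}
Let $\Delta>0$. If $\zeta=0$, then $\zeta$ can be replaced by a positive number without changing $\mathcal C$, and $\Delta$ stays positive. Moreover, there is $\tau\neq\gamma$ with $\Delta_\tau>0$, or equivalently $m_\tau>0$.
\end{lem}

\begin{proof}
Let $\zeta=0$ and $\tau_0=\alpha/\beta^2$. Then $\Delta>0$ gives $\delta_{\tau_0}^2=\eta^2-\alpha^2/\beta^2<\lambda^2$. Every admissible triple satisfies $\tau_0\ip vx\ge(\lambda-\delta_{\tau_0})\|x\|^2$, so we may take $\zeta=(\lambda-\delta_{\tau_0})/\tau_0$. This increases $\Delta$. The last assertion holds because $\Delta_\tau$ is continuous in $\tau$ and $\sup_{\tau>0}\Delta_\tau=\Delta$.
\end{proof}

Whenever $\Delta>0$, we take $\zeta>0$ and any $\tau$ as in Lemma~\ref{choice}. We then write $m=m_\tau$ and
\begin{equation}\label{sigma0}
\sigma_0=\max\Big\{s\in\big[0,\tfrac12\min\{\lambda,\gamma\zeta\}\big]:\ 2s(\lambda+\gamma\zeta-s)\le\gamma\Delta_\tau\Big\}>0 .
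\end{equation}

\begin{lem}\label{incr}
Let $\Delta>0$, let $(x,u,v)$ be admissible, and let $x=x_1+x_2$ with $\ip{x_1}{x_2}\ge0$. Then $S=\ip u{x_1}+\tau\ip v{x_2}$ satisfies
\[
S\ge m\|x\|^2\qquad\text{and}\qquad S\ge\sigma_0\big(\|x_1\|^2+k\|x_2\|^2+2k_+\ip{x_1}{x_2}\big).
\]
\end{lem}

\begin{proof}
The first bound follows from $2S=\ip{u+\tau v}{x}+\ip{u-\tau v}{x_1-x_2}$ and $\|x_1-x_2\|\le\|x\|$.

For the second, put $\mu=\tau\zeta$, $\lambda'=\lambda-\sigma_0$ and $\mu'=\mu-k\sigma_0$. By \eqref{sigma0} we have $\lambda',\mu'>0$, $\lambda+\mu\ge2k_+\sigma_0$, and
\[
\delta_\tau^2-(\lambda-\mu)^2=4\lambda\mu-2\tau\Delta_\tau\le4\lambda\mu-4k\sigma_0(\lambda+\gamma\zeta-\sigma_0)=4\lambda'\mu'.
\]
Let $U=u-\lambda x$ and $W=\tau v-\mu x$, so that $U_0:=\ip Ux\ge0$ and $W_0:=\ip Wx\ge0$. Expanding $\|u-\tau v\|^2\le\delta_\tau^2\|x\|^2$ gives
\[
\|U-W\|^2\le4\lambda'\mu'\|x\|^2-2(\lambda-\mu)(U_0-W_0).
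\]
Set $e=\lambda'x_1-\mu'x_2$. Using $\ip{U-W}{e}\ge-\frac14\|U-W\|^2-\|e\|^2$, we obtain
\begin{align*}
(\lambda'+\mu')&\big(\ip U{x_1}+\ip W{x_2}\big)=\mu'U_0+\lambda'W_0+\ip{U-W}{e}\\
&\ge\Big(\frac{\lambda+\mu}2-k\sigma_0\Big)U_0+\Big(\frac{\lambda+\mu}2-\sigma_0\Big)W_0-\lambda'\mu'\|x\|^2-\|e\|^2\\
&\ge-\lambda'\mu'\|x\|^2-\|e\|^2=-(\lambda'+\mu')\big(\lambda'\|x_1\|^2+\mu'\|x_2\|^2\big).
\end{align*}
It remains to insert this in
\[
S=\lambda\|x_1\|^2+\mu\|x_2\|^2+(\lambda+\mu)\ip{x_1}{x_2}+\ip U{x_1}+\ip W{x_2}.\qedhere
\]
\end{proof}

We now construct the Lyapunov function. Let $\tau\ne\gamma$ be any positive number, so that $c\neq0$. For $y,z,\xi\in H$ define
\begin{align*}
r=r(y,z)&=y-P_\gamma\big(y-(y-z)/k\big),\\
p_z(\xi)&=\big(P_\tau(z+c\xi)-P_\tau(z)\big)/c,\\
\Psi(y,z,\xi)&=\ip y\xi-\tfrac12\|\xi\|^2-\big(\phi_\tau(z+c\xi)-\phi_\tau(z)\big)/c,\\
V(y,z)&=\Psi(y,z,r),\qquad E(y,z,\xi)=2V(y,z)-\Psi(y,z,\xi).
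\end{align*}
If $y=T(w)$ and $z=T(w)-\tau g(w)$, then $r=A(w)$. In this case $V$ is a multiple of the D-gap function with parameters $\gamma$ and $\tau$, although we will not use this fact. The variable $\xi$ will be a rescaled velocity.

For either sign of $c$, the map $p_z$ is firmly nonexpansive and $p_z(0)=0$. Thus the vectors
\[
\xi_2=p_z(\xi),\quad\xi_1=\xi-\xi_2,\qquad d_2=p_z(r)-p_z(\xi),\quad d_1=r-\xi-d_2
\]
satisfy $\ip{\xi_1}{\xi_2}\ge0$ and $\ip{d_1}{d_2}\ge0$. Consequently $Q:=\ip{d_1+kd_2}{d_1+d_2}$ obeys
\begin{equation}\label{Q}
\|d_1\|^2+k\|d_2\|^2\le Q,\qquad\|d_1+kd_2\|^2\le k_+Q .
\end{equation}

\begin{lem}\label{energy}
The functions $V$ and $E$ have Lipschitz gradients, $E$ is convex in $\xi$, and the following hold.
\begin{enumerate}
\item[(i)] $\nabla V=(r,-p_z(r))$ and $\ip{\nabla_\xi E}{r-\xi}=-Q$.
\item[(ii)] $\frac{k_-}2\|r\|^2\le V\le\frac{k_+}2\|r\|^2$ and $V\le E\le k_+\|\xi\|^2+3Q$.
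\item[(iii)] Let $\Delta>0$, with $\zeta$ and $\tau$ as in Lemma~\ref{choice}. If $(\xi,u,v)$ is admissible, then $S=\ip u{\xi_1}+\tau\ip v{\xi_2}$ satisfies $S\ge m\|\xi\|^2$, and
\begin{align}
\ip{\nabla_yE}{u}+\ip{\nabla_zE}{u-\tau v}&\ge S-2\sqrt{CQ}\,\|\xi\|,\label{Eder}\\
E&\le\frac{S}{2\sigma_0}+\sqrt{k_+Q}\,\|\xi\|+2Q.\label{Eup}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Lemma~\ref{prox},
\[
\nabla_y\Psi=\xi,\qquad\nabla_z\Psi=-p_z(\xi),\qquad\nabla_\xi\Psi=y-\xi-P_\tau(z+c\xi).
\]
The definition of $r$ means $r-(y-z)/k\in\gamma\partial F(y-r)$. Multiplying by $k$ gives $kr-y+z\in\tau\partial F(y-r)$, that is, $y-r=P_\tau(z+cr)$. Hence $\nabla_\xi\Psi$ vanishes at $\xi=r$, and in general
\[
\nabla_\xi\Psi=(r-\xi)+c\big(p_z(r)-p_z(\xi)\big)=d_1+kd_2 .
\]
This gives the formula for $\nabla_\xi E$. Since $r$ is Lipschitz in $(y,z)$ and $\nabla_\xi\Psi(y,z,r)=0$, the function $V$ is differentiable with the stated gradient. All these gradients are Lipschitz.

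(ii) We suppress $y$ and $z$. Firm nonexpansiveness of $p_z$ gives
\[
k_-\|\xi'-\xi\|^2\le\ip{\nabla_\xi\Psi(\xi)-\nabla_\xi\Psi(\xi')}{\xi'-\xi}\le k_+\|\xi'-\xi\|^2 .
\]
So $\Psi$ is concave in $\xi$, and $\frac{k_-}2\|r-\xi\|^2\le V-\Psi(\xi)\le\frac{k_+}2\|r-\xi\|^2$. In particular $E\ge V$. As $\Psi(0)=0$, the choice $\xi=0$ gives the bounds on $V$.

Concavity also gives $V-\Psi(\xi)\le Q$. Put
\[
B=\Psi(\xi)-\ip{\nabla_\xi\Psi(\xi)}{\xi}=\tfrac12\|\xi\|^2+D(z,z+c\xi)/c,
\]
where $D$ is the Bregman distance of $\phi_\tau$. By \eqref{Q},
\begin{equation}\label{EB}
E=\Psi(\xi)+2\big(V-\Psi(\xi)\big)\le B+\sqrt{k_+Q}\,\|\xi\|+2Q .
\end{equation}
Lemma~\ref{prox} yields $\frac12\|\xi_2\|^2\le D(z,z+c\xi)/c^2\le\frac12\|\xi_2\|^2+\ip{\xi_1}{\xi_2}$. We use the left inequality if $c<0$ and the right one if $c>0$. In both cases,
\begin{equation}\label{B}
2B\le\|\xi_1\|^2+k\|\xi_2\|^2+2k_+\ip{\xi_1}{\xi_2}\le k_+\|\xi\|^2 .
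\end{equation}
The upper bound on $E$ follows from \eqref{EB} and Young's inequality.

(iii) Lemma~\ref{incr} gives $S\ge m\|\xi\|^2$. Together with \eqref{EB} and \eqref{B}, it also gives \eqref{Eup}. The left side of \eqref{Eder} equals
\begin{equation}\label{G}
\ip{2r-\xi}{u}-\ip{2p_z(r)-p_z(\xi)}{u-\tau v}=S+2\ip u{d_1}+2\tau\ip v{d_2}.
\end{equation}
Finally, $\eta\|d_1\|+\tau\beta\|d_2\|\le\sqrt{CQ}$ by \eqref{Q} and the Cauchy--Schwarz inequality, because $\tau^2/k=\gamma\tau$.
\end{proof}

\section{Existence and uniqueness of solutions}\label{exist}

Well-posedness needs no angle condition. For the problem itself we use a change of variables, as in \cite[Theorem 2.2]{AHM}. The statement on trajectories is \cite[Theorem 3.3]{Tran}. A \emph{strong global solution} of \eqref{S} is a function $w:[0,\infty)\to H$ with the given initial data such that $w$ and $\dot w$ are locally absolutely continuous and the equation holds almost everywhere.

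\begin{thm}\label{wp}
Every problem in $\mathcal C$ has a unique solution $w^*$, and
\begin{equation}\label{err}
\|w-w^*\|\le\frac{L}{\gamma\alpha}\|A(w)\|,\qquad\forall w\in H.
\end{equation}
If $\kappa,\rho\ge0$ are locally integrable, then \eqref{S} has a unique strong global solution for all initial data.
\end{thm}

\begin{proof}
Being strongly monotone and Lipschitz, $T$ is bijective with $1/\lambda$-Lipschitz inverse. Let $0<\tau<2\alpha/\beta^2$. For every admissible triple,
\[
\|u-\tau v\|^2\le\|u\|^2-(2\tau\alpha-\tau^2\beta^2)\|x\|^2\le(\delta_\tau/\eta)^2\|u\|^2 .
\]
Therefore
\begin{equation}\label{Phi}
\Phi:=I-\tau\,g\circ T^{-1}\quad\text{is Lipschitz with constant}\quad q:=\delta_\tau/\eta<1 .
\end{equation}
A point $w$ solves \eqref{P} exactly when $T(w)$ is a fixed point of the contraction $P_\tau\circ\Phi$. This proves existence and uniqueness.

Let $r=A(w)$, $u=T(w)-T(w^*)$ and $v=g(w)-g(w^*)$. We have $r/\gamma-g(w)\in\partial F(T(w)-r)$ and $-g(w^*)\in\partial F(T(w^*))$. Monotonicity of $\partial F$ gives $\ip{r-\gamma v}{u-r}\ge0$. Hence
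\[
\gamma\alpha\|w-w^*\|^2\le\ip r{u+\gamma v}\le L\|r\|\,\|w-w^*\|,
\]
which is \eqref{err}. As $A$ is Lipschitz, the last claim is the Cauchy--Lipschitz--Picard theorem applied to $(w,\dot w)$.
\end{proof}

\section{Exponential convergence}\label{main}

We now state the main result.

\begin{thm}\label{mainthm}
Let $\gamma>0$ be arbitrary, and let $\kappa,\rho:[0,\infty)\to[0,\infty)$ be locally integrable.
\begin{enumerate}
\item[(a)] Suppose that \eqref{angle} holds. Assume that some solution of $\dot h=\rho-\kappa h$ with $h(0)>0$ satisfies
\begin{equation}\label{damp}
\rho(t)\ge Nh(t)^2\ \text{ for almost every }t,\qquad\text{where } N>\frac Cm .
\end{equation}
Let $\sigma\in(0,\sigma_0)$ satisfy
\begin{equation}\label{rate}
m\Big(1-\frac\sigma{\sigma_0}\Big)(N-4\sigma)\ge\big(\sqrt C+\sigma\sqrt{k_+}\big)^2,
\end{equation}
as every sufficiently small $\sigma>0$ does. Then for every problem in $\mathcal C$ and every trajectory of \eqref{S} there is $M\ge0$ such that
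\[
\|w(t)-w^*\|\le M\exp\Big(-\sigma\int_0^th(s)\,ds\Big),\qquad\forall t\ge0 .
\]
In particular, suppose that $\kappa,\rho>0$, that $\rho/\kappa$ is nondecreasing, and that $\kappa^2\ge N\rho$ with $N>C/m$. Then $\|w(t)-w^*\|\le Me^{-\sigma t\rho(0)/\kappa(0)}$.
\item[(b)] Suppose that \eqref{angle} fails. Then $\mathcal C$ contains a problem in $\R^4$, with $T$ and $g$ linear, $f=0$ and $K$ a subspace, and there is a point $w_0$, both independent of $\kappa$ and $\rho$, such that the trajectory starting at rest from $w_0$ satisfies $\|w(t)-w^*\|\ge1$ for all $t\ge0$. If $\zeta=0$, they are also independent of $\gamma$.
\end{enumerate}
\end{thm}

Part (b) relies on the following construction. We identify $\R^4$ with $\CC^2$, equipped with the real part of the Hermitian product.

\begin{lem}\label{extremal}
Let $0\le s\le\min\{\lambda,\gamma\zeta\}$, and put
\[
\lambda'=\lambda-s,\qquad\zeta'=\zeta-s/\gamma,\qquad\alpha'=\alpha-\lambda\zeta+\lambda'\zeta'.
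\]
Suppose that $R>0$, $\alpha'\ge0$ and $\alpha'+\lambda'\zeta'\le R$. Then $\mathcal C$ contains a problem with $H=\CC^2$, $K=\{0\}\times\CC$, $f=0$ and complex-linear $T,g$, for which $A$ has an eigenvalue $s+i\omega$ with $\omega\ge0$. If $\alpha'>0$, then $\omega>0$.
\end{lem}

\begin{proof}
In this proof take $\tau=\sqrt{(\eta^2-\lambda^2)/(\beta^2-\zeta^2)}$, $k=\tau/\gamma$ and $\ell=\lambda'+\tau\zeta'$. The case $\tau=\gamma$ is allowed. Choose a unit vector $x=(x_1,x_2)$ with nonnegative real entries, and a number $\omega\ge0$, such that
\[
\ell x_1^2=\tau\zeta',\qquad\ell x_2^2=\lambda',\qquad\omega^2(x_1^2+k^2x_2^2)=\tau\alpha'.
\]
The vector $n=i\omega(x_1,kx_2)$ is orthogonal to all vectors with real entries, and $\|n\|^2=\tau\alpha'$. Define
\[
u'=n+(0,\ell x_2),\qquad v'=\tau^{-1}\big(n+(\ell x_1,0)\big).
\]
Then $\ip{u'}x=\lambda'$, $\ip{v'}x=\zeta'$ and $\ip{u'}{v'}=\alpha'$. Moreover,
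\begin{align*}
\|u'\|^2-\lambda'^2&=\tau(\alpha'+\lambda'\zeta')\le\tau R=\eta^2-\lambda^2,\\
\|v'\|^2-\zeta'^2&=(\alpha'+\lambda'\zeta')/\tau\le R/\tau=\beta^2-\zeta^2 .
\end{align*}
Put $u=u'+sx$ and $v=v'+(s/\gamma)x$. This leaves the components orthogonal to $x$ unchanged. Hence $\ip ux=\lambda$, $\ip vx=\zeta$, $\|u\|\le\eta$, $\|v\|\le\beta$ and $\ip uv=\lambda\zeta+\alpha'-\lambda'\zeta'=\alpha$. So $(x,u,v)$ is admissible.

For $e=(e_1,e_2)\in\CC^2$ let
\[
J(e)=\begin{pmatrix}e_1&-\bar e_2\\ e_2&\bar e_1\end{pmatrix},\qquad\text{so that}\qquad J(e)^*J(e)=\|e\|^2I .
\]
Set $T=J(u)J(x)^*$ and $g=J(v)J(x)^*$. For each $w$, the map $e\mapsto J(e)J(x)^*w$ is real-linear and multiplies norms by $\|w\|$. It sends $x,u,v$ to $w,Tw,gw$. Thus $(w,Tw,gw)$ is admissible, and the problem belongs to $\mathcal C$.

Since $J(x)^*x=(1,0)$, we have $Tx=u$ and $gx=v$. For the given $K$ and $f$, the residual is $A(w)=((Tw)_1,\gamma(gw)_2)$. Therefore $A(x)=(u_1,\gamma v_2)=(s+i\omega)x$.
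\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
(a) With $\mathcal K(t)=\int_0^t\kappa$, we have
\begin{equation}\label{h}
h(t)=e^{-\mathcal K(t)}h(0)+\int_0^te^{\mathcal K(s)-\mathcal K(t)}\rho(s)\,ds>0 .
\end{equation}
Along a trajectory put $y=T(w)$, $z=T(w)-\tau g(w)$ and $\xi=-\dot w/h$. Then $r=A(w)$. Since $\dot h+\kappa h=\rho$, system \eqref{S} becomes
\[
\dot w=-h\xi,\qquad\dot\xi=\frac\rho h\,(r-\xi).
\]
For almost every $t$ we can write $\frac{d}{dt}T(w)=-hu$ and $\frac{d}{dt}g(w)=-hv$ with $(\xi,u,v)$ admissible. The function $\mathcal E(t)=E(y(t),z(t),\xi(t))$ is locally absolutely continuous. By Lemma~\ref{energy}(i), \eqref{Eder} and $\rho/h\ge Nh$,
\[
\dot{\mathcal E}\le-h\big(S-2\sqrt{CQ}\,\|\xi\|+NQ\big).
\]
Adding $2\sigma h$ times \eqref{Eup} and using $S\ge m\|\xi\|^2$, we get
\[
\dot{\mathcal E}+2\sigma h\mathcal E\le-h\Big[m\Big(1-\frac\sigma{\sigma_0}\Big)\|\xi\|^2-2\big(\sqrt C+\sigma\sqrt{k_+}\big)\|\xi\|\sqrt Q+(N-4\sigma)Q\Big].
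\]
By \eqref{rate} the bracket is nonnegative. Hence $\mathcal E(t)\le\mathcal E(0)\exp(-2\sigma\int_0^th)$. Lemma~\ref{energy}(ii) and \eqref{err} give the claim with
\[
M=\frac{L}{\gamma\alpha}\sqrt{2\mathcal E(0)/k_-}.
\]

In the particular case, take $h(0)=\rho(0)/\kappa(0)$. By \eqref{h}, $h(t)$ is a weighted average of the values of $\rho/\kappa$ on $[0,t]$. Thus $h(0)\le h(t)\le\rho(t)/\kappa(t)$, which gives both \eqref{damp} and the stated rate.

(b) Here $0<\alpha+\lambda\zeta\le R$, so Lemma~\ref{extremal} applies with $s=0$. We obtain $w^*=0$ and a unit vector $x$ with $A(x)=i\omega x$. The trajectory starting at rest from $x$ is $w(t)=\psi(t)x$, where
\[
\ddot\psi+\kappa\dot\psi+i\omega\rho\psi=0,\qquad\psi(0)=1,\quad\dot\psi(0)=0 .
\]
The function $\Xi=|\psi|^2$ satisfies $\ddot\Xi+\kappa\dot\Xi=2|\dot\psi|^2\ge0$ and $\dot\Xi(0)=0$. So $e^{\mathcal K}\dot\Xi\ge0$, and $\Xi\ge1$. If $\zeta=0$, the construction gives $x=(0,1)$ and $n=(0,i\sqrt{\tau\alpha})$, so $T$ and $g$ do not depend on $\gamma$.
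\end{proof}

\begin{remark}\label{compare}
Theorem~\ref{mainthm}(a) contains \cite[Theorem 4.1]{Tran}. Indeed, $a=\lambda-\frac12(1+\delta_\gamma^2)\le\lambda-\delta_\gamma$. If $a>0$, we may take $\zeta=(\lambda-\delta_\gamma)/\gamma$, and then $m_\gamma=\lambda-\delta_\gamma\ge a$. The coefficient conditions of \cite{Tran} imply that $\rho/\kappa$ is positive and nondecreasing, and that
\[
\frac{\kappa^2}{\rho}\ge\frac{2(2\eta+\gamma\beta)^2}{a}>\frac{2(\eta^2+\gamma^2\beta^2)}{m_\gamma}.
\]
So part (a) applies with $\tau$ close to $\gamma$. The requirements in \cite{Tran} that $\kappa$ be nonincreasing, larger than $1$, and bounded above in terms of $\rho$ are not needed.

In \cite{Tran}, the constant $a$ is printed with $\gamma^2\beta$ in place of $\gamma^2\beta^2$. For $\beta\le1$ the printed hypotheses imply the ones used above. For $\beta>1$ the correction is necessary: the values $\eta=\gamma=1$, $\lambda=1/\sqrt2$, $\beta=2$, $\alpha=\sqrt2$, $\zeta=0$ make the printed constant positive, while $\Delta=0$.
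\end{remark}

\begin{remark}
Suppose only that $T$ and $g$ are Lipschitz and that, for one $\tau$ and some $m>0$, their increments satisfy
\[
\ip{u+\tau v}{x}-\|u-\tau v\|\,\|x\|\ge2m\|x\|^2 .
\]
Then $T$ is strongly monotone, $(T,g)$ is strongly coupled monotone, and both bounds of Lemma~\ref{incr} hold for these increments with $\sigma_0=m/k_+$. The proofs of Theorems~\ref{mainthm}(a) and~\ref{discthm}(a) therefore apply, after a small change of $\tau$ and $m$ if $\tau=\gamma$. For affine data, the displayed inequality follows from the strict form of the spectral condition in \cite[Section 5]{SJ}. Thus that condition, verified at a single projection parameter, gives convergence at all of them.
\end{remark}

We next ask how good the rate is. For constant $\kappa,\rho>0$, rescale time by $\rho/\kappa$. The system then depends only on $N=\kappa^2/\rho$. Let $\Sigma(N)$ be the supremum of the real numbers $\sigma$ such that $\|w(t)-w^*\|=O(e^{-\sigma\rho t/\kappa})$ for all problems in $\mathcal C$ and all trajectories. The hypothesis $|\alpha-\lambda\zeta|\le R$ below says that the three angles satisfy the triangle inequalities.

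\begin{thm}\label{ratethm}
Assume \eqref{angle}, $R>0$ and $|\alpha-\lambda\zeta|\le R$. Put
\[
\sigma_*=\tfrac12\Big(\lambda+\gamma\zeta-\sqrt{(\lambda+\gamma\zeta)^2-2\gamma\Delta}\Big).
\]
Then, for every $\gamma>0$,
\[
\frac{\sigma_*}{2}\le\min\Big\{\sigma_*,\frac\lambda2,\frac{\gamma\zeta}2\Big\}\le\liminf_{N\to\infty}\Sigma(N)\le\limsup_{N\to\infty}\Sigma(N)\le\sigma_* .
\]
If in addition $\alpha\le R$, then $\lim_{N\to\infty}\Sigma(N)=\sigma_*$.
\end{thm}

\begin{proof}
The hypotheses give $0<\Delta\le2\lambda\zeta$, so $\zeta>0$. Let $\bar s=\min\{\lambda,\gamma\zeta\}$. The function $j(s)=2s(\lambda+\gamma\zeta-s)$ increases strictly from $0$ to $2\gamma\lambda\zeta$ on $[0,\bar s]$, and $\sigma_*$ is the point of this interval where $j=\gamma\Delta$. This gives the first inequality.

Choose $\tau\ne\gamma$ with $\Delta_\tau$ close to $\Delta$. Then $\sigma_0$ is close to $\min\{\sigma_*,\bar s/2\}$. Every $\sigma\in(0,\sigma_0)$ satisfies \eqref{rate} for large $N$, which gives the second inequality.

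For $s=\sigma_*$, the quantities in Lemma~\ref{extremal} satisfy $2\lambda'\zeta'=2\lambda\zeta-\Delta$. Hence $\alpha'=\frac12(R+\alpha-\lambda\zeta)\ge0$ and $\alpha'+\lambda'\zeta'=R$. The lemma provides a problem with $A(x)=(\sigma_*+i\omega)x$. For this problem, $e^{-\nu\rho t/\kappa}x$ is a trajectory whenever $\nu-\nu^2/N=\sigma_*+i\omega$. One root $\nu$ tends to $\sigma_*+i\omega$ as $N\to\infty$, which proves the upper bound.

Finally, $\alpha\le R$ gives $\gamma\Delta\le\gamma\lambda\zeta<j(\bar s/2)$, so $\sigma_*<\bar s/2$.
\end{proof}

\section{Exponential convergence beyond the threshold}\label{extra}

When \eqref{angle} fails, the problem is still uniquely solvable, but by Theorem~\ref{mainthm}(b) the system has to be changed. We add a term modeled on the Hessian-driven damping of Alvarez, Attouch, Bolte and Redont \cite{AABR}:
\begin{equation}\label{SH}
\ddot w(t)+\kappa\dot w(t)+b\,\frac{d}{dt}T(w(t))+\rho A(w(t))=0,
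\end{equation}
with constants $\kappa\ge0$ and $\rho,b>0$. In terms of $y=T(w)+\dot w/b$, this is equivalent to
\[
\dot w=b\big(y-T(w)\big),\qquad\dot y=-\kappa\big(y-T(w)\big)-\frac\rho bA(w).
\]
The right side is Lipschitz, so trajectories exist and are unique. It involves neither a derivative nor the inverse of $T$.

\begin{thm}\label{hess}
Let $\gamma,\rho>0$ and $\kappa\ge0$ be arbitrary, and do not assume \eqref{angle}. Choose $\tau\in(0,2\alpha/\beta^2)$ with $\tau\neq\gamma$, and let $q=\delta_\tau/\eta<1$. Suppose that
\[
(1-q)\lambda b>3\nu,\qquad\text{where }\ \nu=\kappa+\frac{\rho L}{\lambda b},
\]
which holds for all large $b$. Then, for every problem in $\mathcal C$, every trajectory of \eqref{SH} converges exponentially to $w^*$.
\end{thm}

\begin{proof}
Let $\bar w=T^{-1}(y)$ and $z=\Phi(y)$, with $\Phi$ as in \eqref{Phi}. Then $r=r(y,z)=A(\bar w)$ and $\|\bar w-w\|\le\|\dot w\|/(\lambda b)$. Since $A$ is $L$-Lipschitz,
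\[
b\dot y=-\rho r+e,\qquad\|e\|\le\nu\|\dot w\| .
\]
We have $\|p_z(r)\|\le\|r\|$ and, almost everywhere, $\|\dot z\|\le q\|\dot y\|$. Lemma~\ref{energy}(i) gives
\[
b\,\frac{d}{dt}V(y,z)\le\ip r{b\dot y}+q\|r\|\,\|b\dot y\|\le-\rho(1-q)\|r\|^2+2\nu\|r\|\,\|\dot w\| .
\]
From $\ddot w=b\dot y-b\frac{d}{dt}T(w)$ and the strong monotonicity of $T$,
\[
\ip{\ddot w}{\dot w}\le\rho\|r\|\,\|\dot w\|-(\lambda b-\nu)\|\dot w\|^2 .
\]
Hence $\mathcal W=bV(y,z)+\frac\nu\rho\|\dot w\|^2$ satisfies
\[
\dot{\mathcal W}\le-\rho(1-q)\|r\|^2+4\nu\|r\|\,\|\dot w\|-\frac{2\nu}\rho(\lambda b-\nu)\|\dot w\|^2 .
\]
This quadratic form is negative definite because $(1-q)(\lambda b-\nu)>2\nu$. By Lemma~\ref{energy}(ii), $\mathcal W$ lies between two positive multiples of $\|r\|^2+\|\dot w\|^2$. So $r$ and $\dot w$ decay exponentially. By \eqref{err},
\[
\|w-w^*\|\le\frac{\|\dot w\|}{\lambda b}+\frac{L\|r\|}{\gamma\alpha},
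\]
and the theorem follows.
\end{proof}

\section{The discrete system and its linear convergence}\label{disc}

The explicit discretization of \eqref{S} considered in \cite{Tran} is
\begin{equation}\label{alg}
w_{n+1}=w_n+(1-\kappa)(w_n-w_{n-1})-\rho A(w_n),\qquad n\ge1 .
\end{equation}
For $\kappa=1$ and $f=0$, it is the residual iteration of \cite{SJ}.

\begin{thm}\label{discthm}
Let $\gamma>0$ and $0<\kappa\le1$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{angle} holds, and put $\Gamma=L(\eta+\delta_\tau)+3\delta_\tau^2/|c|$. If
\[
0<\rho<\frac{m\kappa^2}{C+\kappa\Gamma},
\]
then for every problem in $\mathcal C$ the iterates \eqref{alg} converge linearly to $w^*$.
\item[(b)] Suppose that \eqref{angle} fails. On the problem of Theorem~\ref{mainthm}(b), for every $\rho>0$ some sequence generated by \eqref{alg} is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $h=\rho/\kappa$, $\xi_n=(w_{n-1}-w_n)/h$ and $r_n=A(w_n)$. The scheme reads
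\[
\xi_{n+1}=(1-\kappa)\xi_n+\kappa r_n,\qquad w_{n+1}=w_n-h\xi_{n+1}.
\]
Let $y_n=T(w_n)$, $z_n=y_n-\tau g(w_n)$ and $E_n=E(y_n,z_n,\xi_n)$. Fix $n$, write $\xi=\xi_{n+1}$, and let $E'$ and $Q$ be the values of $E$ and $Q$ at $(y_n,z_n,\xi)$.

If $\kappa<1$, then $\xi_n-\xi=-\frac\kappa{1-\kappa}(r_n-\xi)$. Convexity and Lemma~\ref{energy}(i) give $E_n\ge E'+\frac\kappa{1-\kappa}Q$. If $\kappa=1$, then $\xi=r_n$, $Q=0$ and $E'=V(y_n,z_n)\le E_n$. In both cases
\begin{equation}\label{step1}
E'\le E_n-\kappa Q .
\end{equation}

There is an admissible triple $(\xi,u,v)$ with $(y_{n+1},z_{n+1})=(y_n,z_n)-h(u,u-\tau v)$. For $0\le s\le h$, let $G(s)$ be the left side of \eqref{G} evaluated at $(y,z)=(y_n,z_n)-s(u,u-\tau v)$. Then $E_{n+1}=E'-\int_0^hG(s)\,ds$.

Between $0$ and $s$, the vector $r$ moves by at most $sL\|\xi\|$, and $z$ moves by at most $s\delta_\tau\|\xi\|$. Also, $p_z(\xi)$ is $1$-Lipschitz in $\xi$ and $2/|c|$-Lipschitz in $z$. It follows that $|G(s)-G(0)|\le2s\Gamma\|\xi\|^2$. By \eqref{Eder},
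\begin{equation}\label{step2}
E_{n+1}\le E'-h(m-h\Gamma)\|\xi\|^2+2h\sqrt{CQ}\,\|\xi\| .
\end{equation}
Combining \eqref{step1} and \eqref{step2} gives
\[
E_n-E_{n+1}\ge h(m-h\Gamma)\|\xi\|^2-2h\sqrt{CQ}\,\|\xi\|+\kappa Q .
\]
The bound on $\rho$ says that $\kappa(m-h\Gamma)>hC$. So the right side is at least $\varepsilon(\|\xi\|^2+Q)$, with $\varepsilon>0$ independent of $n$. By \eqref{step2} and Lemma~\ref{energy}(ii), $E_{n+1}\le M_1(\|\xi\|^2+Q)$ with $M_1>0$ independent of $n$. Therefore $(1+\varepsilon/M_1)E_{n+1}\le E_n$. Lemma~\ref{energy}(ii) and \eqref{err} now give linear convergence.

(b) We have $A(x)=i\omega x$ with $\omega>0$. The sequence $w_n=\mu^nx$ solves \eqref{alg} whenever
\[
\mu^2-(2-\kappa-i\rho\omega)\mu+1-\kappa=0 .
\]
If both roots $\mu_1,\mu_2$ had modulus at most $1$, then
\[
|2-\kappa-i\rho\omega|\le|\mu_1|+|\mu_2|\le1+|\mu_1\mu_2|=2-\kappa,
\]
which is impossible.
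\end{proof}

\section{Examples}\label{ex}

\begin{exm}[Inverse problems]
If $g=I$, then $\zeta=\beta=1$, $\alpha=\lambda$ and $\Delta=2\lambda>0$. So Theorems~\ref{mainthm}(a) and~\ref{discthm}(a) apply to every strongly monotone Lipschitz operator $T$ and every $\gamma>0$. For instance, take $H=\R^2$, $K=\{0\}\times\R$, $f=0$ and
\[
T=\begin{pmatrix}1&-d\\ d&1\end{pmatrix},\qquad\text{so that}\qquad A=\begin{pmatrix}1&-d\\0&\gamma\end{pmatrix}.
\]
Here $a=\frac12(1-d^2-(1-\gamma)^2)$, so \eqref{old} fails for every $\gamma$ once $d\ge1$. If $\gamma<d^2/4$, then $\ip{A(w)}{w-w^*}$ takes negative values. The theorems thus cover residuals that are not monotone even relative to the solution.
\end{exm}

\begin{exm}[Equal angles]
Let $\eta=\beta=1$ and $\lambda=\zeta=\alpha=d\in(0,1)$. Then $\Delta=(2d-1)(d+1)$, so for every $\gamma$ the exact condition is $d>1/2$. By contrast, \eqref{old} needs $d>\sqrt3-1$, and then holds only on a bounded interval of $\gamma$. For $1/2<d\le(\sqrt5-1)/2$, Theorem~\ref{ratethm} gives the exact limiting rate. With $d=3/5$ and $\gamma=1$, it equals $3/5-1/\sqrt5$.
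\end{exm}

\begin{exm}[Damping is needed]
Suppose that $0<\zeta<\beta$ and $\alpha\le\lambda\zeta+R$. Take $K=H=\CC$, $f=0$, $T=\eta e^{i\theta_T}$ and $g=\beta e^{i\theta_g}$. This problem lies in $\mathcal C$, and $A=\gamma g$. For constant $\kappa,\rho>0$, both roots of $\mu^2+\kappa\mu+\rho\gamma\beta e^{i\theta_g}$ have negative real part exactly when $\kappa^2/\rho>\gamma(\beta^2-\zeta^2)/\zeta$. So the linear growth in $\gamma$ of the threshold $C/m$ cannot be avoided.
\end{exm}

\section{Conclusion}\label{concl}

The inequality $\theta_T+\theta_g+\theta_c<\pi$ decides whether system \eqref{S} and its inertial discretization can be tuned to solve every problem in $\mathcal C$. The projection parameter affects the required damping and the rate, but not this threshold. Beyond the threshold, the damping term $b\frac{d}{dt}T(w)$ restores exponential convergence. We do not claim that the constant $C/m$ is optimal. The least sufficient value of $\kappa^2/\rho$, and the worst-case rate at finite damping, remain to be determined.

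\end{document}
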